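# A Lie Bracket Criterion for Lossless Discretization of Multi-Agent Signal Temporal Logic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when continuous-time signal temporal logic (STL) control is equivalent to a finite planning problem. We consider teams of identical analytic control-affine agents with linearly independent input vector fields, a polytopic input set, and a bounded workspace. Formulas have rational time bounds and subanalytic predicates, and trajectories are non-Zeno. Suppose that, for each edge of the input polytope, the Lie bracket of the vector fields at its two ends is parallel to their difference. Then every STL task, for one agent or many, is equivalent to a planning problem with a bounded number of samples at variable instants. No robustness margin is needed. If the condition fails, some task for a team of fixed size has no such discretization. For linear agents, the condition says that the edges of the actuation polytope are eigenvector directions of the state matrix. For controllable linear agents with rational data and an invertible state matrix, multi-agent STL control with polynomial predicates is decidable if and only if the condition holds. It is also decidable for single integrators with any rational velocity polytope.

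## I. Introduction

Robots and vehicles are often given tasks that combine deadlines, ordering, and safety, and signal temporal logic (STL) [1] is a common language for such tasks. For discrete-time linear systems with linear predicates, STL control reduces to a mixed-integer linear program (MILP) [2]. The program both produces inputs and certifies that none exist.

Pirastehzad and Besselink [3] recently brought this machinery to continuous-time linear systems. They discretize the formula and the system, plan with an MILP, and execute the plan by polynomial interpolation. Their condition is only sufficient: an infeasible MILP says nothing about the original problem. They leave nonlinear systems for future work.

This paper asks for which dynamics, linear or not, a scheme of discretization, planning, and execution can be *lossless*. For teams of identical agents, the answer is one bracket condition per edge of the input polytope.

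### A. Related Works

Continuous-time STL planners usually fix a finite parameterization in advance, such as waypoints [4], splines [3], [5], [6], or first-order holds [7]. A geometric feasibility test is proposed in [8]. Sampled and continuous semantics can be related through robustness margins [9]. The variable-interval encodings of [10], [11] take a bound on the number of switches as part of their input. To our knowledge, no such bound has been shown to suffice for exact control with arbitrary nested formulas and nonlinear predicates.

The closest positive result is due to Benerecetti, Faella, and Mogavero [12]. They give an exact algorithm for temporal formulas without time bounds, with polyhedral predicates and a constant polyhedron of velocities. Their setting allows straight shortcuts inside convex regions, which curved predicates or nonlinear dynamics rule out. To handle time bounds, we use the stacking of time intervals of Ouaknine, Rabinovich, and Worrell [13].

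Undecidability is known for time-bounded reachability in hybrid automata [14], for reach-avoid problems with finitely many constant rates [15], and for discrete-time linear systems with nonconvex input sets [16]. Our reduction borrows geometric shrinking from [14] and resembles the transfers between state blocks in [16]. Here, however, the input set is convex and the agent is prescribed. Continuous-time linear reachability without temporal constraints is studied in [17].

### B. Contributions

Our results concern analytic control-affine systems with independent input vector fields, polytopic inputs, a bounded workspace, and non-Zeno trajectories.

First, we show that the *edge condition* (2) below makes every STL task equivalent to a planning problem of bounded length (Theorem 1). Negation, nesting, point intervals, and nonlinear equality constraints are all allowed.

Second, we make this effective for rational polynomial predicates and rational linear systems $\dot x=Ax+Bu$ that satisfy the condition, when $A=0$ or when $A$ and $B$ are invertible (Theorem 2).

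Third, we show that any violation of the condition, even at one edge and one state, lets a team of fixed size simulate a counter machine (Theorem 3). The condition is therefore necessary and sufficient for lossless discretization of all teams (Theorem 4).

Section II states the problem. Section III treats discretization, and Section IV treats planning and execution. Section V proves necessity, Section VI gives examples, and Section VII concludes.

### C. Notation

Inequalities between vectors are componentwise. A path is *nondecreasing* if all its coordinates are. We write $L_b$ for the Lie derivative along $b$ and $[\cdot,\cdot]$ for the Lie bracket.

*Definable* means globally subanalytic. This class contains all semialgebraic sets, and all sets cut from a compact box by finitely many inequalities between functions analytic near the box. It is closed under Boolean operations and quantification over real variables. Definable sets have finitely many connected components. We use cell decomposition, definable choice, and the monotonicity theorem, by which a definable function of one variable is piecewise continuous and monotone [18], [19]. A *definable family* of curves is one that depends definably on finitely many real parameters.

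## II. Problem Statement

### A. Signal Temporal Logic Specifications

Formulas are generated by

$$\mathfrak S::=\mu\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi\,\mathrm U_{[t_1,t_2]}\,\psi,$$

where the predicate $\mu$ is a definable set of states and $0\le t_1\le t_2$ are rational. A signal $x$ satisfies $\mu$ at $t$ if $x(t)\in\mu$. It satisfies $\varphi\,\mathrm U_{[t_1,t_2]}\psi$ at $t$ if $\psi$ holds at some $t'\in[t+t_1,t+t_2]$ and $\varphi$ holds throughout $[t,t']$. This is the semantics of [3]. The operators $\mathrm F$ and $\mathrm G$ are derived as usual, and $x\models\mathfrak S$ refers to time $0$.

Signals are defined on $[0,T]$, where the rational number $T>0$ is at least the horizon of $\mathfrak S$. We require the witness $t'$ to lie in $[0,T]$, which does not affect truth at time $0$. The number of subformulas is $|\mathfrak S|$.

### B. Continuous-time Control

Consider the system

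$$\Sigma:\quad \dot x=f_u(x):=f(x)+g(x)u,\qquad u\in\mathcal U. \tag{1}$$

Throughout, $f$ and $g$ are real analytic on $\mathbb R^n$, the matrix $g(x)$ has full column rank $m$ for every $x$, and $\mathcal U\subset\mathbb R^m$ is a convex polytope with nonempty interior. A *trajectory* is a solution of (1) for a measurable input with values in $\mathcal U$. The *team* $\Sigma^k$ consists of $k$ copies of $\Sigma$ with independent inputs. It is again of the form (1), and its predicates may couple the agents.

A *task* consists of a formula $\mathfrak S$, a time $T$, and a compact box $\mathcal X$. A *solution from $x_0$* is a trajectory $x:[0,T]\to\mathcal X$ with $x(0)=x_0$ and $x\models\mathfrak S$ that is *non-Zeno*: each predicate changes its truth value finitely often. This is the usual finite variability assumption [1]. It holds for every definable trajectory, and thus for all piecewise polynomial inputs. The *feasible set* consists of the states $x_0$ from which a solution exists.

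### C. Lossless Discretization

**Definition 1.** A task has a *lossless discretization* if there are a definable family $\mathcal A$ of trajectories and an integer $K$, both independent of $x_0$, with the following property. Whenever the task has a solution from $x_0$, it has one that concatenates at most $K$ time-shifted members of $\mathcal A$.

The scheme of [3] uses polynomial arcs of fixed duration. Definition 1 allows any definable family and variable durations. A lossless discretization makes the feasible set definable, because the STL semantics is a first-order condition on the parameters of the arcs.

**Definition 2.** The system $\Sigma$ satisfies the *edge condition* if, for all adjacent vertices $v,w$ of $\mathcal U$ and all $x$,

$$[f_v,f_w](x)\in\operatorname{span}\{f_w(x)-f_v(x)\}. \tag{2}$$

For $\dot x=Ax+Bu$, the bracket is $-AB(w-v)$. Thus (2) says that $B(w-v)$ is an eigenvector of $A$. The condition passes from $\Sigma$ to every $\Sigma^k$, since only one agent's input varies along an edge of $\mathcal U^k$.

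## III. Discretization

We first identify pairs of instants between which a signal can be altered without affecting the formula. We then construct arcs that make such alterations dynamically possible.

### A. Formula Discretization

Choose a rational $\tau>0$ such that $T=H\tau$ and all time bounds are integer multiples of $\tau$. Following [13], define the *stack* of a signal $x$ by

$$X(s)=\big(x(s),\,x(\tau+s),\,\dots,\,x((H-1)\tau+s)\big),\qquad s\in[0,\tau].$$

Its components $X^0,\dots,X^{H-1}$ are called *rows*. The stack of a trajectory of $\Sigma$ is a trajectory of $\Sigma^H$. The *label* of a stacked state lists the truth values of all predicates in all rows.

For a subformula $\varphi\,\mathrm U_{[t_1,t_2]}\psi$, let $\mathrm{All}(a,b)$ mean that $\varphi$ holds on $[a,b]$. Let $\mathrm{Hit}(a,b)$ mean that $\psi$ holds at some $t'\in[a,b]$ and $\varphi$ holds on $[a,t']$. For $a\le b\le c$,

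$$\begin{aligned}\mathrm{All}(a,c)&=\mathrm{All}(a,b)\wedge\mathrm{All}(b,c),\\ \mathrm{Hit}(a,c)&=\mathrm{Hit}(a,b)\vee\big(\mathrm{All}(a,b)\wedge\mathrm{Hit}(b,c)\big).\end{aligned}\tag{3}$$

The *type* of $s\in[0,\tau]$ records, for each row $j$:

- the truth value of every subformula at $j\tau+s$;
- for every until subformula, the values of All and Hit on the prefix $[j\tau,j\tau+s]$ and on the suffix $[j\tau+s,(j+1)\tau]$.

There are at most $32^{H|\mathfrak S|}$ types.

**Lemma 1.** *Let $0<s<s'<\tau$ have the same type for $x$. Suppose that the stack of $\tilde x$ agrees with that of $x$ outside $(s,s')$ and has a constant label on $[s,s']$. Then $\tilde x\models\mathfrak S$ if and only if $x\models\mathfrak S$.*

*Proof.* Put $r^*=s$ for $r\in[s,s']$, and $r^*=r$ otherwise. We show by induction on subformulas that each entry of the type of $\tilde x$ at $r$ equals that of $x$ at $r^*$. This is clear for predicates and Boolean operators.

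Consider $\varphi\,\mathrm U_{[t_1,t_2]}\psi$ and fix a row. By induction, the truth values of $\varphi$ and $\psi$ for $\tilde x$ are constant on $[s,s']$ and unchanged outside $(s,s')$.

The suffix values are unchanged for $r\ge s'$. Since $\varphi$ and $\psi$ are constant on $[s,s']$, (3) shows that the new suffix values on this interval equal those at $s'$. By equality of types, these are the old values at $s$. For $r<s$, cutting the suffix at $s$ and using (3) shows that they are again unchanged. The same argument, run from left to right, treats the prefix values.

The until formula holds at $t=j\tau+r$ exactly when $t+t_1\le T$ and

$$\mathrm{All}(t,t+t_1)\wedge\mathrm{Hit}\big(t+t_1,\min\{t+t_2,T\}\big).$$

Cut these intervals at the multiples of $\tau$. Since $t_1$ and $t_2$ are multiples of $\tau$, (3) expresses the result as a Boolean function of the prefix values, suffix values, and values of $\varphi,\psi$ at $r$ in the various rows. The function is the same for all $r\in(0,\tau)$, and $r^*=r$ at the two endpoints. This completes the induction. Taking $r=0$ proves the lemma. ∎

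### B. System Discretization

*1) Monotone coordinates.* The edge condition locally replaces the differential equation by an order relation.

**Lemma 2.** *Let $\Sigma$ satisfy the edge condition. Every point of $\mathbb R\times\mathbb R^n$ lies in a bounded open box $O$ on which there is a map $h(t,x)$, analytic and injective near $\overline O$, with first component $t$ and the following property. A continuous path in $O$ makes $h$ nondecreasing if and only if it traces the graph of a trajectory forward in time.*

*Proof.* Let $\hat f_u=(1,f_u)$. For a face $\Phi$ of $\mathcal U$, the distribution $\mathcal D_\Phi=\operatorname{span}\{\hat f_u:u\in\Phi\}$ has constant rank $\dim\Phi+1$.

If $v$ and $u$ are vertices of $\Phi$, then $u-v$ is a linear combination, with constant coefficients, of the edge vectors $w-v$ of $\Phi$ at $v$. Hence $[\hat f_v,\hat f_u]$ is a combination of the brackets $[\hat f_v,\hat f_w]$, which lie in $\mathcal D_\Phi$ by (2). So every $\mathcal D_\Phi$ is involutive.

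The analytic Frobenius theorem gives local first integrals $\iota_1,\dots,\iota_{n-m}$ of $\mathcal D_{\mathcal U}$ with independent differentials. For each facet $\Phi$, with inequality $c_\Phi^\top u\le d_\Phi$, it also gives a first integral $h_\Phi$ of $\mathcal D_\Phi$ whose differential does not annihilate $\mathcal D_{\mathcal U}$. The function $dh_\Phi\,\hat f_u$ is affine in $u$ and vanishes on $\Phi$. After a choice of sign,

$$dh_\Phi\,\hat f_u=\kappa_\Phi(t,x)\,(d_\Phi-c_\Phi^\top u),\qquad\kappa_\Phi>0.$$

Let $h$ consist of $t$, all $h_\Phi$, and all $\pm\iota_j$. Then $h$ is nondecreasing along trajectories.

Conversely, suppose that $dh\,\zeta\ge0$. Then $\zeta\in\mathcal D_{\mathcal U}$, so $\zeta=(\sigma,\sigma f+g\omega)$ with $\sigma\ge0$ and $c_\Phi^\top\omega\le\sigma d_\Phi$ for all facets. Since $\mathcal U$ is bounded,

$$\zeta=\sigma\hat f_u\quad\text{for some }u\in\mathcal U. \tag{4}$$

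It follows that, near the given point and for some $C$,

$$h(p)\le h(q)\ \Longrightarrow\ |q-p|\le C\,(t_q-t_p). \tag{5}$$

Indeed, otherwise a limit of normalized differences $q-p$ would be a unit vector with $dh\,\zeta\ge0$ and zero time component, contradicting (4).

By (5), $h$ is injective, and a path that makes $h$ nondecreasing traces the graph of a Lipschitz function $x(t)$. Applying (4) to $(1,\dot x)$ shows that $x$ is a trajectory. ∎

*2) Shortcuts.* In a curved set, two ordered points need not be joined by a nondecreasing path. The following weaker property suffices for us and is proved in the Appendix.

**Proposition 1.** *For every definable $S\subset\mathbb R^d$, there are an integer $N$ and a definable family $\Gamma$ of continuous nondecreasing paths in $S$ with the following property. Every chain $p_1\le\dots\le p_N$ in $S$ contains points $p_i,p_j$, with $i<j$, that are joined by a member of $\Gamma$. If $S$ is semialgebraic, then $\Gamma$ can be taken semialgebraic.*

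*3) Interpolating arcs.* We now combine these two facts. We say that a trajectory *joins* the two endpoints of its graph.

**Proposition 2.** *Let $\Sigma$ satisfy the edge condition, and let $Z\subset[0,\tau]\times\mathcal X$ be definable. There are an integer $N$ and a definable family $\mathcal A_Z$ of trajectories, whose graphs lie in $Z$ except possibly at their endpoints, such that the following holds for every trajectory $x:[0,\tau]\to\mathcal X$, with $P(t)=(t,x(t))$.*

*(a) Among any $N$ instants with $P(t)\in Z$, there are $s<s'$ such that a member of $\mathcal A_Z$ joins $P(s)$ to $P(s')$.*

*(b) If $P(t)\in Z$ for all $t\in(s,s')$, there is a finite subdivision $s=s_0<\dots<s_L=s'$ such that members of $\mathcal A_Z$ join each $P(s_{i-1})$ to $P(s_i)$.*

*Proof.* Cover $[0,\tau]\times\mathcal X$ by finitely many boxes $O$ from Lemma 2. For each box, apply Proposition 1 to $h(O\cap Z)$, obtaining an integer $N_O$. Since $h$ is a homeomorphism of $\overline O$ onto its image, the resulting paths pull back to a definable family of trajectories with graphs in $O\cap Z$. Write $p\to q$ if one of them joins $p$ to $q\ne p$. Write $p\prec q$ if $h(p)\le h(q)$ and $p\ne q$.

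Trajectories in $\mathcal X$ are uniformly Lipschitz. By the Lebesgue number lemma, $[0,\tau]$ splits into $J$ intervals over each of which the graph of any such trajectory stays in one box. The points of the graph over one interval form a chain. This gives (a) with $N=J\max_O N_O$.

For (b), we enlarge the family. Suppose that $p,q\in O$ and

$$p\in\operatorname{cl}\{r: p\prec r,\ r\to q\}. \tag{6}$$

Choose, definably in $(p,q,\epsilon)$, a point $r(\epsilon)$ of this set within distance $\epsilon$ of $p$. By the monotonicity theorem, $r$ is continuous and each component of $h\circ r$ is monotone on an interval $(0,\epsilon_0]$, where $\epsilon_0$ can be chosen definably. These components are nondecreasing, because $h(r(\epsilon))\ge h(p)$ and $r(\epsilon)$ tends to $p$.

Follow this path from $p$ to $r(\epsilon_0)$, and then a definably chosen arc from $r(\epsilon_0)$ to $q$. By Lemma 2, the result is a trajectory, and it lies in $Z$ after $p$. A symmetric construction applies when

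$$q\in\operatorname{cl}\{r: r\prec q,\ p\to r\}. \tag{7}$$

Let $\mathcal A_Z$ consist of all three kinds of arcs, over all boxes.

Fix $t\in[s,s')$. We claim that $\mathcal A_Z$ joins $P(t)$ to $P(t')$ for all $t'>t$ close enough to $t$. Otherwise, take counterexamples $t_j\downarrow t$, with $t_1<s'$ and $P([t,t_1])$ inside one box $O$. The points $P(t_j)$ form a chain in $O\cap Z$, so no $N_O$ of them are pairwise unrelated by $\to$. By the infinite Ramsey theorem, an infinite subsequence is pairwise related. If $q$ is its first term, then $p=P(t)$ satisfies (6). This is a contradiction.

The symmetric claim holds to the left of each $t\in(s,s']$. Now take the supremum of the instants in $[s,s']$ that are reachable from $s$ by a finite subdivision as in (b). It exceeds $s$ by the first claim, is itself reachable by the second, and therefore equals $s'$ by the first. ∎

## IV. Planning and Continuous-time Execution

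### A. The Planning Problem

Let $\Sigma$ satisfy the edge condition. For each label $\lambda$, let $Z_\lambda\subset[0,\tau]\times\mathcal X^H$ be the set of points whose stacked state has label $\lambda$. Apply Proposition 2 to $\Sigma^H$ and each $Z_\lambda$. This gives families $\mathcal A_\lambda$ and a common integer $N$. Let $E_\lambda$ be the definable set of pairs joined by a member of $\mathcal A_\lambda$. These relations serve as the discrete-time model.

A *plan of length $L$ from $x_0$* consists of points $P_i=(s_i,X_i)$, with $0=s_0<\dots<s_L=\tau$, and labels $\lambda_1,\dots,\lambda_L$, such that:

1. $(P_{i-1},P_i)\in E_{\lambda_i}$ for $i=1,\dots,L$;
2. $X_0^0=x_0$, and $X_0^{j+1}=X_L^j$ for $j=0,\dots,H-2$;
3. the word $\operatorname{label}(X_0),\lambda_1,\operatorname{label}(X_1),\dots,\lambda_L,\operatorname{label}(X_L)$ is *accepted*.

A word is accepted if $\mathfrak S$ holds when the predicates take the listed values at the instants $s_i$ and on the open intervals between them. This does not depend on the instants. Indeed, an increasing homeomorphism of $[0,\tau]$, repeated in each row, commutes with shifts by $\tau$ and so preserves the semantics. Acceptance is therefore a Boolean constraint, computable by monitoring one signal with equally spaced instants.

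To *execute* a plan, choose for each $i$ a member of $\mathcal A_{\lambda_i}$ that joins $P_{i-1}$ to $P_i$. Concatenate these arcs, and then concatenate the rows. The input is $u=(g^\top g)^{-1}g^\top(\dot x-f)$.

**Theorem 1.** *Let $\Sigma$ satisfy the edge condition. A task has a solution from $x_0$ if and only if it has a plan from $x_0$ of length at most*

$$K=2N\cdot32^{H|\mathfrak S|}. \tag{8}$$

*The execution of any plan is a solution. In particular, every task has a lossless discretization.*

*Proof.* By conditions 1 and 2 and time invariance, the execution of a plan is a non-Zeno trajectory in $\mathcal X$ from $x_0$. It satisfies $\mathfrak S$ by condition 3.

Conversely, the stack of a solution has a constant label on each of finitely many open intervals that cover $[0,\tau]$ up to their endpoints. Applying Proposition 2(b) to each interval gives a plan of some finite length.

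Take a shortest plan from $x_0$, let $x$ be an execution of it, and suppose that $L>K$. The instants $s_1,s_3,\dots,s_{K-1}$ lie in $(0,\tau)$, and by (8) at least $N$ of them have the same type for $x$. They also have the same label $\lambda$. By Proposition 2(a), two of them satisfy $(P_i,P_{i'})\in E_\lambda$, where $i'\ge i+2$.

Replace the stack on $[s_i,s_{i'}]$ by the corresponding member of $\mathcal A_\lambda$. Its label is $\lambda$ on the whole closed interval, so the new trajectory satisfies $\mathfrak S$ by Lemma 1. Deleting $P_{i+1},\dots,P_{i'-1}$ therefore gives a shorter plan, a contradiction.

Finally, an execution of a plan of length at most $K$ consists of at most $HK$ rows of members of the families $\mathcal A_\lambda$, as Definition 1 requires. ∎

### B. A Decision Procedure

We call a linear system *rational* if $A$, $B$, and the vertices of $\mathcal U$ are rational.

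**Theorem 2.** *Consider rational linear systems that satisfy the edge condition and for which either $A=0$, or $A$ and $B$ are invertible. There is an algorithm that, given such a system, a task with a rational box and rational polynomial inequalities as predicates, and a rational $x_0$, decides whether a solution from $x_0$ exists.*

This class of systems is closed under forming teams.

*Proof.* We first give a global map $h$ with the property in Lemma 2.

If $A=0$, write the polytope $B\mathcal U$ as $\{v:c_k^\top v\le d_k\}$ with rational data, and take $h=\big(t,(d_kt-c_k^\top x)_k\big)$.

If $A$ and $B$ are invertible, let $c_k^\top v\le d_k$ be the rational facet inequalities of $B\mathcal U$. The direction space of a facet is spanned by its edges and is therefore $A$-invariant. Hence $c_k^\top A=a_kc_k^\top$ for a nonzero rational $a_k$. The functions

$$h_k(t,x)=-e^{-a_kt}\big(c_k^\top x+d_k/a_k\big)$$

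satisfy $\dot h_k=e^{-a_kt}\big(d_k-c_k^\top(\dot x-Ax)\big)$. Let $q$ be a common denominator of the $a_k$, and use $\omega=e^{t/q}$ as the time coordinate. Then $h=(\omega,(h_k)_k)$ is a rational map of $(\omega,x)$ with rational coefficients.

In both cases the $c_k$ positively span $\mathbb R^n$. Thus $h$ is a homeomorphism onto its image, and the paths that make it nondecreasing trace exactly the graphs of trajectories. The same holds for $\Sigma^H$. So the proof of Proposition 2 applies with this single chart and semialgebraic sets $h(Z_\lambda)$.

The only irrational constant involved is $e^{\tau/q}$. First-order sentences over the real field with this constant are decidable. Quantifier elimination reduces them to signs of rational polynomials at $e^{\tau/q}$, and this number is computable and transcendental.

We next compute a family $\Gamma$ and an integer $N$ as in Proposition 1. Any further real constants in a description of $\Gamma$ can be turned into parameters, keeping those values that give continuous nondecreasing paths in the set. For a given description and a given $N$, the conclusion of Proposition 1 is a first-order sentence. Testing all such pairs in turn therefore terminates.

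The relation $E_\lambda$ is now explicit: it holds when $p\to q$, or (6), or (7) holds. The existence of a plan of length at most $K$ is then one more first-order sentence, and Theorem 1 applies. ∎

## V. Necessity of the Edge Condition

### A. Forcing an Integrator

A violation of (2) yields an output that can be steered freely while its derivative is a function of the state.

**Lemma 3.** *Suppose that the edge condition fails. Then there are a box $\mathcal X$, rational $T,\eta>0$, functions $y,z$ analytic near $\mathcal X$, an injective analytic curve $\xi:[-\eta,\eta]\to\mathcal X$, and analytic trajectories $r_1,r_2:[0,T]\to\mathcal X$ with the following properties, where $\bar y=(y(r_1)+y(r_2))/2$.*

1. *Every trajectory in $\mathcal X$ satisfies $\frac{d}{dt}y(x)\le z(x)$ almost everywhere. Equality holds for $r_1$ and $r_2$.*
2. *Each $r_i$ is the only trajectory $[0,T]\to\mathcal X$ from $r_i(0)$ to $r_i(T)$.*
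3. *Let $Y\in C^2[0,T]$ be piecewise polynomial, with $\dot Y(0)=0$ and $|Y|,|\ddot Y|\le\eta$. Then some definable trajectory in $\mathcal X$ from $\xi(Y(0))$ satisfies $y(x)=\bar y+Y$ and $z(x)=\dot{\bar y}+\dot Y$.*

*For a rational linear system, $y,z,\xi$ can be taken affine with rational coefficients, and $\mathcal X$, $r_i(0)$, $r_i(T)$ rational.*

*Proof.* Let (2) fail at $x_*$ for the edge $[v,w]$, and put $b=f_w-f_v$. Consider the vectors $c\perp b(x_*)$ such that $c^\top g(x_*)(u-v)<0$ for every vertex $u\ne v,w$. Since $g(x_*)$ is injective, they form a nonempty open subset of $b(x_*)^\perp$. We can therefore choose one with $c^\top[f_v,b](x_*)\ne0$.

The flow-box theorem gives an analytic function $y$ near $x_*$ with $L_by=0$ and $dy(x_*)=c^\top$. Put

$$z=L_{f_v}y,\qquad\alpha=L_{f_v}z,\qquad\beta=L_bz=-L_{[f_v,b]}y.$$

On a small box $\mathcal X$ around $x_*$, we have $\beta\ne0$ and $dy\,g(x)(u-v)\le0$ for all $u\in\mathcal U$, with equality on the edge. Let $r_1,r_2$ start at $x_*$ and use the constant inputs $v,w$. This gives property 1.

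For property 2, choose $c_1$ with $c_1^\top g(x_*)(u-v)<0$ for all vertices $u\ne v$. Let $\phi_t$ be the flow of $f_v$. Along a trajectory,

$$\frac{d}{dt}\,c_1^\top\phi_{-t}(x(t))=c_1^\top D\phi_{-t}(x)\,g(x)\,(u-v).$$

For small $\mathcal X$ and $T$, this is negative unless $u=v$. A trajectory with the endpoints of $r_1$ has zero total change, so its input equals $v$ almost everywhere. The argument for $r_2$ is the same.

For property 3, note that $dy$ and $dz$ are independent at $x_*$, since $dy\ne0$, $L_by=0$, and $L_bz\ne0$. Hence there is an analytic curve with $\xi(0)=x_*$, $y(\xi(\sigma))=y(x_*)+\sigma$, and $z(\xi(\sigma))=z(x_*)$. Moreover,

$$\bar y(0)=y(x_*),\qquad\dot{\bar y}(0)=z(x_*),\qquad\ddot{\bar y}(0)=\alpha(x_*)+\tfrac12\beta(x_*). \tag{9}$$

Apply $u=v+\theta(w-v)$ with the feedback $\theta=(\ddot{\bar y}+\ddot Y-\alpha(x))/\beta(x)$. By (9), for small $T$ and $\eta$ the state stays near $x_*$ and $\theta$ stays near $1/2$, uniformly in $Y$. So the input is admissible. It gives $\frac{d}{dt}y(x)=z(x)$ and $\frac{d}{dt}z(x)=\ddot{\bar y}+\ddot Y$, with matching initial values. The trajectory is analytic on each of finitely many closed intervals, and hence definable.

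For a rational linear system, take $c$ rational and $y=c^\top x$. Let $r_1,r_2$ instead be polynomial solutions with rational coefficients for the inputs $v,w$. These exist because $\mathbb Q^n=\ker A^n\oplus\operatorname{Im}A^n$: integrate on the first summand and take an equilibrium on the second. The bracket is constant, so we may set $x_*=(r_1(0)+r_2(0))/2$. Then (9) holds by linearity, and $\xi$ can be taken rational and affine. The sign conditions above do not depend on $x$. Thus any rational box with $r_1(0)$ and $r_2(0)$ in its interior will do, once $T$ and $\eta$ are small. ∎

### B. Simulating a Counter Machine

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. If $\Sigma$ violates the edge condition, then $\Sigma^{k_0}$ has a task, with a formula*

$$\mathfrak S=\mu_0\wedge\mathrm G_{[0,T]}\mu_1\wedge\mathrm F_{[T,T]}\mu_2,$$

*whose feasible set has infinitely many connected components. If $\Sigma$ is a rational linear system, then the $\mu_i$ can be taken to be Boolean combinations of rational linear inequalities, and membership of rational points in the feasible set is undecidable.*

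*Proof.* Fix a deterministic two-counter machine for which the set

$$\mathcal H=\{\nu\ge1:\text{the machine halts from the counter values }(\nu,0)\}$$

is undecidable [20]. Its start and halt locations are distinct, and no transition leaves the latter. By inserting idle locations, we may assume that there are no self-loops and at most one transition between any two locations, counting both directions.

Represent the counters as $\zeta_1/\zeta_0$ and $\zeta_2/\zeta_0$, where $\zeta\in\mathbb R^3$. A transition $\ell\to\ell'$ has a guard $\mathcal G_{\ell\ell'}$, given by $\zeta_0>0$ and possibly a test $\zeta_i=0$ or $\zeta_i\ne0$. It acts by a matrix $D_{\ell\ell'}$, which adds $\pm\zeta_0$ to $\zeta_i$ if the transition changes counter $i$, and then divides the vector by $4$. Thus $D_{\ell\ell'}$ is invertible and $\|D_{\ell\ell'}\|_\infty\le1/2$.

This defines a deterministic machine on all real configurations $(\ell,\zeta)$. Call a configuration *halting* if its run reaches the halt location. As in Post's classical argument [21], determinism implies that a configuration with a successor is halting exactly when that successor is.

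*The task.* The team contains two reference agents $x_1,x_2$, and three pairs of agents $(x^+,x^-)$ for each location. This fixes $k_0$. With the data of Lemma 3, each pair defines

$$Y=\tfrac12\big(y(x^+)-y(x^-)\big),\qquad W=\tfrac12\big(z(x^+)-z(x^-)\big).$$

For location $\ell$, collect these into vectors $Y_\ell,W_\ell\in\mathbb R^3$.

The predicate $\mu_1$ requires that every pair satisfy

$$\begin{aligned}y(x^+)+y(x^-)&=y(x_1)+y(x_2),\\ z(x^+)+z(x^-)&=z(x_1)+z(x_2),\end{aligned}\tag{10}$$

and that, for some transition $\ell\to\ell'$,

$$\begin{gathered}Y_j=W_j=0\quad(j\ne\ell,\ell'),\\ W_\ell+D_{\ell\ell'}^{-1}W_{\ell'}=0,\qquad Y_\ell+D_{\ell\ell'}^{-1}Y_{\ell'}\in\mathcal G_{\ell\ell'}.\end{gathered}\tag{11}$$

The predicate $\mu_2$ requires $x_1=r_1(T)$, $x_2=r_2(T)$, and $Y_{\rm halt}\ne0$.

The predicate $\mu_0$ is an arc, parameterized injectively by $\sigma\in[0,1]$. On it, $x_i=r_i(0)$ and each pair is at $x^\pm=\xi(\pm Y)$, where $Y_{\rm start}=\epsilon(\sigma,1,0)$ and all other $Y_\ell$ vanish. The rational number $\epsilon>0$ is chosen below. We show that the point with $\sigma=1/\nu$ is feasible if and only if $\nu\in\mathcal H$.

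*A solution implies halting.* By Lemma 3, the reference agents follow $r_1$ and $r_2$. Differentiate the first equation of (10) and subtract it from the second. The nonnegative quantities $z(x^\pm)-\frac{d}{dt}y(x^\pm)$ sum to zero, so both vanish. Hence $\dot Y_\ell=W_\ell$ for every $\ell$. Put

$$C_\ell=Y_\ell+\sum_{\ell\to j}D_{\ell j}^{-1}Y_j+\sum_{j\to\ell}D_{j\ell}Y_j.$$

The relatively open sets $I_\ell=\{t:Y_\ell(t)\ne0\}$ cover $[0,T]$, because no guard contains $0$. On $I_\ell$, the transition in (11) must involve $\ell$, so $\dot C_\ell=0$. On $I_\ell\cap I_{\ell'}$ with $\ell\neq\ell'$, (11) says that one of the configurations $(\ell,C_\ell)$ and $(\ell',C_{\ell'})$ is the successor of the other.

Whether $(\ell,C_\ell(t))$ is halting, for $t\in I_\ell$, is therefore independent of $\ell$ and locally constant in $t$. It is halting at $t=T$, and hence also at $t=0$. Thus $\nu\in\mathcal H$.

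*Halting implies a solution.* Let $\zeta^0=\epsilon(1/\nu,1,0),\zeta^1,\dots$ be the vectors of the finite run. Then $\|\zeta^i\|_\infty\le2^{-i}\epsilon$. Give step $i$ the duration $2^{-i/2}T/4$. These durations sum to less than $T$. During a step $\ell\to\ell'$, set

$$Y_\ell=(1-\chi)\,\zeta^i,\qquad Y_{\ell'}=\chi\,\zeta^{i+1},$$

and let all other $Y_j$ vanish. Here $\chi=10\varrho^3-15\varrho^4+6\varrho^5$, where $\varrho\in[0,1]$ is the elapsed fraction of the step. After the last step, keep all $Y_j$ constant.

These signals are $C^2$ and satisfy (11) with $W=\dot Y$. Their second derivatives are at most $16\,\epsilon\,T^{-2}\max|\chi''|$, independently of $i$ and $\nu$. For a small fixed $\epsilon$, Lemma 3 therefore lets each pair track $\bar y\pm Y$, which gives (10). The resulting trajectory is definable, hence non-Zeno, and is a solution.

Since $\mathcal H$ is neither finite nor cofinite, the feasible part of the arc $\mu_0$ has infinitely many components. In the rational linear case, the points with $\sigma=1/\nu$ are rational and computable from $\nu$, which proves undecidability. ∎

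### C. The Characterization

**Theorem 4.** *For a system (1) under the assumptions of Section II-B, the following are equivalent.*

1. *$\Sigma$ satisfies the edge condition.*
2. *Every task for every team $\Sigma^k$ has a lossless discretization.*
3. *The feasible set of every task for every team $\Sigma^k$ has finitely many connected components.*

*Suppose moreover that $\Sigma$ is a controllable rational linear system with $A$ invertible. Then feasibility for its teams, with rational data and polynomial predicates, is decidable if and only if every edge of $B\mathcal U$ is parallel to an eigenvector of $A$.*

*Proof.* Theorem 1, applied to $\Sigma^k$, shows that 1 implies 2. A lossless discretization makes the feasible set definable, so 2 implies 3. Theorem 3 shows that 3 implies 1.

In the linear case, the edges of $B\mathcal U$ span $\operatorname{Im}B$. The edge condition makes this space $A$-invariant, so controllability makes $B$ invertible. The last statement now follows from Theorems 2 and 3. ∎

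Statement 3 shows that the obstruction is not an artifact of Definition 1. A program with finitely many binary and real variables, and constraints built from polynomials, real exponentials, and analytic functions on compact boxes, always has finitely many components in its set of feasible initial states [19].

## VI. Examples

**Example 1 (velocity-controlled robots).** The system $\dot x=u$ satisfies (2) for every polytope $\mathcal U$. With rational data, Theorem 2 decides arbitrary STL tasks for any number of such robots, including tasks with Euclidean collision, communication, and rigid formation constraints.

If the predicates are half-spaces, each $Z_\lambda$ is an intersection of open and closed half-spaces. Proposition 2 then holds with straight segments and $N=2$, because the mean of an admissible input is admissible. The planning problem becomes a Boolean combination of strict and non-strict linear inequalities, with $K=4\cdot32^{H|\mathfrak S|}$.

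**Example 2 (decoupled nonlinear dynamics).** Let $\dot x_i=f_i(x_i)+g_i(x_i)u_i$, with $f_i,g_i$ analytic, $g_i$ nowhere zero, and $\mathcal U$ a box. Along an edge only one $u_i$ varies, and the bracket in (2) points along the $x_i$-axis. Every task has a lossless discretization, however its predicates couple the coordinates.

**Example 3 (the shape of the input set).** Consider the stable, fully actuated agent

$$\dot x_1=-x_1+u_1,\qquad\dot x_2=-2x_2+u_2.$$

Under $\max\{|u_1|,|u_2|\}\le1$, multi-agent STL control with rational polynomial predicates is decidable. Under $|u_1|+|u_2|\le1$, it is undecidable even with linear predicates, because $(1,\pm1)$ are not eigenvectors.

**Example 4 (double integrators and unicycles).** The robot in [3] is a double integrator, for which $AB\notin\operatorname{Im}B$. By Theorem 3, no refinement of that scheme yields a terminating algorithm that is sound and complete for all teams of these robots. The unicycle with box constraints also violates (2), on an edge where the speed is a nonzero constant.

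## VII. Conclusion

For teams of analytic control-affine agents with independent input vector fields and polytopic inputs, non-Zeno STL control in a bounded workspace can always be discretized without loss exactly when the edge condition holds. Under that condition, trajectories are locally monotone paths and long plans can be shortened. Without it, a team of fixed size can simulate a counter machine.

Three questions remain. The integer $N$ is computable in the setting of Theorem 2, but we give no general estimate and make no claim of practical efficiency. Necessity is proved for teams, so a single low-dimensional agent may behave better. Finally, we do not settle decidability for linear systems that satisfy the edge condition but fall outside Theorem 2. An example is $A=\operatorname{diag}(0,-1)$ with $B=I$ and box inputs, whose planning problem involves both $t$ and $e^t$.

## Appendix: Proof of Proposition 1

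Proposition 1 is related to the monotone cells of Basu, Gabrielov, and Vorobjov, who construct decompositions into such cells for sets of dimension at most two [22]. We need only a Ramsey-type statement, but in every dimension. Our charts are a variant of the monomial parameterizations in [23], [24], and the extraction of rapidly varying subsequences is as in [25]. In this appendix, "definable" may be read throughout as either globally subanalytic or semialgebraic.

We use the preparation theorem of Lion and Rolin [26], whose semialgebraic case is covered by Miller [27].

**Preparation theorem.** *Let $\phi(x,y)$ be definable on $\mathbb R^p\times\mathbb R$. There is a finite partition into definable cells such that, on each cell that is not the graph of a function of $x$,*

$$\phi=a(x)\,|y-\theta(x)|^{r}\;V\big(b_1(x)|y-\theta(x)|^{r_1},\dots,b_q(x)|y-\theta(x)|^{r_q}\big). \tag{12}$$

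*Here $a,\theta,b_j$ are definable, $y\ne\theta(x)$ on the cell, and the exponents are rational. The argument of $V$ has bounded range, and $V$ is positive and analytic near the closure of that range.*

Let $c$ be a vector of parameters. A *monomial* is a function $\kappa(c)w^\alpha$ of $w\in(0,\infty)^e$, where $\kappa>0$ is definable and $\alpha\in\mathbb Q^e$. A *chart* consists of a definable set of parameters, monomials $\pi_1,\dots,\pi_M$, and a definable family of $C^1$ maps $\Phi_c$ on

$$Q_c=\{w\in(0,\infty)^e:\pi_j(w)<1\text{ for all }j\}.$$

A function is *nearly monomial* on a chart if it equals $\pm m\exp(\rho)$, where $m$ is a monomial, $\rho$ is $C^1$ in $w$, and

$$|\rho|\le G,\qquad|d\rho|\le G\sum_j|d\pi_j|. \tag{13}$$

Differentials are taken in $w$ and compared on each tangent vector. The constant $G$ is independent of $c$.

**Lemma 4.** *Let $S_c\subset[-1,1]^d$ be a definable family, and let $\phi_k(c,x)$ be finitely many definable functions. There are finitely many charts such that, for each $c$, the images of the charts defined at $c$ have union $S_c$, and on each chart every $\phi_k\circ\Phi_c$ is identically zero or nearly monomial.*

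*Proof.* Near monomiality is preserved by products, by rational powers of positive functions, and by adding monomials to the list $\pi$. We need two further rules.

First, let $b_1,\dots,b_q$ be uniformly bounded, each zero or nearly monomial. Let $V$ be positive and analytic near the closure of their joint range. The monomials $m_j$ of the nonzero $b_j$ are uniformly bounded, so small constant multiples of them can be added to $\pi$ without changing $Q_c$. We have

$$|db_j|\le\exp(G)\,|dm_j|+|b_j|\,|d\rho_j|,$$

and $\log V$ and its gradient are bounded on the range. So $V(b_1,\dots,b_q)$ is nearly monomial.

Second, let $\psi_1,\psi_2$ be positive and nearly monomial, with monomials $m_1,m_2$. Cover the chart by two charts, adding $m_2/(2m_1)$ or $m_1/(2m_2)$ to $\pi$. On the first, $\psi_1+\psi_2=\psi_1(1+\psi_2/\psi_1)$ is nearly monomial by the first rule. The other chart is symmetric.

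We now induct on $d$. For $d=0$, split the parameter set by the signs of the $\phi_k$. For $d>0$, prepare each $\phi_k$ in the last coordinate $y$, and take a common cell decomposition compatible with the family $S_c$. It suffices to treat one cell.

If the cell is a graph, apply the induction hypothesis to its base, using the graph function and the restrictions of the $\phi_k$.

Otherwise, it is a band $y_-<y<y_+$. Apply the induction hypothesis to its base, using $y_\pm$ and all functions $a$, $b_j$, $|y_\pm-\theta|$ that arise in (12). Extend each resulting chart by a variable $v\in(0,\infty)$, with

$$y=\frac{y_-+vy_+}{1+v},\qquad|y-\theta|=\frac{|y_--\theta|+v\,|y_+-\theta|}{1+v}.$$

The second identity holds because $\theta\notin(y_-,y_+)$. After finitely many splittings, the second rule makes every $|y-\theta|$ nearly monomial. The first rule then applies to (12). ∎

*Proof of Proposition 1.* Apply an increasing semialgebraic homeomorphism $\mathbb R\to(-1,1)$ to each coordinate, so that $S$ is bounded. Use Lemma 4 with $S_c=S$ and $\phi_k=x_k-c_k$, where $c\in\mathbb R^d$.

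*Step 1: paths within a chart.* Fix a chart. Let $\beta_j$ be the exponent of $\pi_j$. For each $\phi_k$ that is not identically zero, write $\phi_k\circ\Phi_c=\pm m_k\exp(\rho_k)$, and let $\alpha_k$ be the exponent of $m_k$.

The coordinate hyperplanes and the hyperplanes orthogonal to the nonzero $\alpha_k,\beta_j$ divide $\mathbb R^e$ into finitely many pointed rational cones. Choose integer generators $\nu_i$ of their extreme rays, scaled so that all $\alpha_k^\top\nu_i$ and $\beta_j^\top\nu_i$ are integers. Put $\Lambda=\sum_{i,j}|\beta_j^\top\nu_i|$, and choose $\epsilon>0$ such that $G\Lambda\epsilon\le1/20$ for every chart.

Suppose that $w,w'\in Q_c$ satisfy the following:

- $|\pi_j(w)-\pi_j(w')|\le\epsilon$ for all $j$;
- the values of each nonzero $\phi_k\circ\Phi_c$ at $w$ and $w'$ differ by a factor of at least $2$.

Write $\log w'-\log w=\sum_i\lambda_i\nu_i$, with $\lambda_i\ge0$ and the $\nu_i$ taken from one closed cone. Put $\delta_i=1-\exp(-\lambda_i/2)$, and define $\ell_i$ on $[0,2]$ by

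$$\exp\ell_i(t)=\begin{cases}\dfrac1{1-\delta_it},&0\le t\le1,\\[2mm]\dfrac{1-\delta_i(2-t)}{(1-\delta_i)^2},&1\le t\le2.\end{cases}$$

Then $\ell_i$ increases from $0$ to $\lambda_i$, and

$$\dot\ell_i=\delta_i\exp\big(\min\{\ell_i,\lambda_i-\ell_i\}\big). \tag{14}$$

The path $w(t)$ given by $\log w(t)=\log w+\sum_i\ell_i(t)\nu_i$ joins $w$ to $w'$ and is semialgebraic in $(t,w,\delta)$. Each of the linear forms $\alpha_k,\beta_j$ has a weakly constant sign on the cone. So every $m_k$ and $\pi_j$ is monotone along the path, which therefore stays in $Q_c$.

Let $\hat\pi_j$ be the larger endpoint value of $\pi_j$. If $\beta_j^\top\nu_i\ne0$, integrality gives $\pi_j\le\hat\pi_j\exp(-\min\{\ell_i,\lambda_i-\ell_i\})$. By (14),

$$\pi_j\dot\ell_i\le\hat\pi_j\delta_i\le\hat\pi_j\big(1-\exp(-\lambda_i)\big)\le|\pi_j(w)-\pi_j(w')|\le\epsilon.$$

Hence $\sum_j|\dot\pi_j|\le\Lambda\epsilon$, and (13) gives $|\dot\rho_k|\le1/20$.

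Put $n_i=|\alpha_k^\top\nu_i|$. The total change of $\log m_k$ has magnitude $\sum_in_i\lambda_i\ge\log2-1/10>1/2$. Since the $n_i$ are nonnegative integers,

$$\Big|\frac{d}{dt}\log m_k\Big|\ge\sum_in_i\delta_i\ge1-\prod_i(1-\delta_i)^{n_i}>1-\exp(-1/4)>\frac15.$$

This exceeds $|\dot\rho_k|$. Thus every coordinate $x_k=c_k+\phi_k$ is monotone along $\Phi_c(w(t))$.

Let $\Gamma$ consist of all paths of this form, over all charts, cones, and parameters $(c,w,\delta)$, that stay in $Q_c$ and whose images under $\Phi_c$ are nondecreasing. This is a definable family.

*Step 2: choosing two points.* For each chart, divide $[0,1]^M$ into cubes of side at most $\epsilon$. Let $N_1$ exceed the total number of cubes, which does not depend on $c$.

By Ramsey's theorem for pairs and triples, there is an $N$ such that every chain of length $N$ has a subchain $q_0\le\dots\le q_{N_1+1}$ with the following properties for each coordinate $k$. The values $t_i=(q_i)_k$ are either all equal or strictly increasing. The inequality

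$$t_j-t_i\le t_l-t_j$$

holds either for all $i<j<l$ or for none.

Set $c_k=t_0$ if it always holds, and $c_k=t_{N_1+1}$ otherwise. On $q_1,\dots,q_{N_1}$, the function $\phi_k$ then either vanishes, or takes nonzero values any two of which differ by a factor of at least $2$.

For this $c$, choose a preimage of each of these $N_1$ points in some chart. Two preimages lie in the same chart and have their values of $\pi$ in the same cube. Step 1 joins the corresponding points by a path that is monotone in each coordinate. As its endpoints are ordered, the path is nondecreasing and belongs to $\Gamma$. ∎
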